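# Approaching the Minimax Pattern Redundancy of Memoryless Sources in Linear Time

Claude

*Autonomous unpublished manuscript*

***Abstract*—The worst case redundancy of patterns of independent and identically distributed (i.i.d.) strings is known to grow as $n^{1/3}$, up to logarithmic factors. The known encoders that achieve this rate are not efficient. We show that efficiency costs nothing to first order: for every $\epsilon>0$, a deterministic sequential encoder that runs in linear time and does not know the block length has redundancy asymptotically within a factor $1+\epsilon$ of the best block code. The encoder combines online learning of smooth Good–Turing rules with local versions of Shtarkov's distribution. Its analysis also identifies the leading constant of the minimax redundancy in terms of permanents of Gaussian matrices.**

***Index Terms*—Large and unknown alphabets, linear complexity, minimax redundancy, patterns, sequential compression.**

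## I. Introduction

A code designed for an unknown source needs more bits than one designed for a known source. Universal compression asks how small this redundancy can be, and whether a fast algorithm can reach the minimum. For i.i.d. sources over a fixed alphabet, both questions are settled. The add-half rule of Krichevsky and Trofimov [1] attains the leading term of the minimax redundancy with constant work per symbol, and a modification attains the constant term too [2].

Over unrestricted alphabets the redundancy is infinite. One therefore compresses the *pattern* of the string, which records only which positions hold equal symbols [3], [4]. Orlitsky, Santhanam, and Zhang [4], with a lower bound from [5], showed that the worst case redundancy of length-$n$ patterns satisfies, in nats,

$$\tfrac32\,n^{1/3}(1+o(1))\le \hat R(\mathcal I_\Psi^n)\le \pi\sqrt{2n/3}.$$

They also gave a sequential encoder of high complexity with redundancy $O(n^{1/2})$, and a linear-time encoder with redundancy $O(n^{2/3})$.

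The block bounds have since been narrowed. After work on the average case by Shamir [6] and by Acharya, Das, and Orlitsky [7], Acharya *et al.* [8] showed that the worst case exponent is $1/3$. Tang [9] lowered the power of the logarithm in their bound, obtaining $O(n^{1/3}\log^{4/3}n)$.

These results do not provide fast algorithms. Acharya *et al.* [10] found a linear-time estimator whose *average* redundancy is $n^{1/2}$ up to logarithmic factors. Santhanam, Sarwate, and Woo [11] showed that the Chinese-restaurant and Pitman–Yor rules have at least linear redundancy. Here we show that linear-time sequential encoders approach the minimax redundancy, including its leading constant.

## II. Results

All logarithms are natural. Let $g_\tau(u)=\sqrt{2/(\pi\tau)}\,e^{-2u^2/\tau}$ be the Gaussian density of variance $\tau/4$. Define

$$W(x_1,\ldots,x_m)=\max_{y\in\mathbb R^m}\operatorname{perm}\big[g_1(x_i-y_j)\big]_{i,j},$$

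with $W=1$ for $m=0$. The maximum is attained with every $y_j$ between the smallest and largest $x_i$, and $W$ is positive and continuous. For positive integers $L$ and $M$, let

$$Z_{L,M}(\mu)=\sum_{m=0}^M\frac{e^{-\mu m}}{m!}\int_{[0,L]^m}W,\qquad 
\alpha_{L,M}=\frac1L\int_0^\infty\log Z_{L,M}(u^2)\,du.$$

Put $\alpha=\sup_{L,M}\alpha_{L,M}$ and $\kappa=3(\alpha/2)^{2/3}$.

*Theorem 1:* For every $\epsilon>0$ there is a deterministic sequential encoder $q_\epsilon$, not depending on $n$, such that for all sufficiently large $n$

$$\hat R(\mathcal I_\Psi^n,q_\epsilon)\le(1+\epsilon)\,\hat R(\mathcal I_\Psi^n).$$

For every pattern, the probabilities $q_\epsilon(\psi_t|\psi_1^{t-1})$, $t\le n$, can be computed with $O(n)$ operations in total. Moreover,

$$\hat R(\mathcal I_\Psi^n)=(\kappa+o(1))\,n^{1/3},\qquad 2.09<\tfrac32(\pi^2/6)^{2/3}\le\kappa<\infty.$$

*Corollary 2:* Let $\omega$ be any nondecreasing unbounded sequence of positive integers whose first $n$ terms can be computed with $O(n)$ operations. Then a single sequential encoder has redundancy $(1+o(1))\hat R(\mathcal I_\Psi^n)$ and uses $O(n\,\omega(n))$ operations.

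As in [4], we count arithmetic operations and comparisons, not bit operations. Memory accesses and integer parts of polynomially bounded numbers also have unit cost. The constant in $O(n)$ depends on $\epsilon$ and is very large, so we make no claim of practicality. We do not have a closed form for $\kappa$, nor do we know whether $\omega$ can be bounded.

Sections III and IV develop generating functions for patterns. Section V proves the lower bound, and Section VI constructs and analyzes the encoder.

Several tools come from earlier work. Poisson sampling and the square-root scale were used for patterns in [7], [8], and geometrically growing horizons in [4]. Lemma 3 is related to the bounds of Anari *et al.* [12] on permanents of low nonnegative rank. The rates in Lemma 11 are Robbins' empirical Bayes rule [13], and we learn them by the online Newton step of Hazan, Agarwal, and Kale [14].

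## III. Patterns

The pattern of a string replaces each symbol by the rank of its first appearance. For example, "banana" has pattern $123232$. The *multiplicity* $c_i$ is the number of occurrences of $i$, and the *profile* $\varphi$ lists the number $\varphi_c$ of symbols of each multiplicity $c\ge1$.

Let $\hat p(\psi_1^n)$ be the supremum of the probability of $\psi_1^n$ over all i.i.d. sources. Finitely supported sources suffice, because the continuous part and a light tail can be replaced by many small atoms. The redundancy of an encoder $q$ is

$$\hat R(\mathcal I_\Psi^n,q)=\max_{\psi_1^n}\log\frac{\hat p(\psi_1^n)}{q(\psi_1^n)}.$$

By Shtarkov's theorem [15], its minimum over $q$ is $\hat R(\mathcal I_\Psi^n)=\log\sum\hat p(\psi_1^n)$. Summing over the extensions of a pattern shows that this minimum is nondecreasing in $n$, as is the redundancy of any sequential encoder.

Let $X_1,X_2,\ldots$ be formal variables and $X_0=1$. Write $\operatorname{Poi}(c;u)=e^{-u}u^c/c!$ and

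$$\pi(y)=\sum_{c\ge0}\operatorname{Poi}(c;y^2)X_c .$$

The relation $F\preceq F'$ means coefficientwise inequality. Given $\psi_1^t$ with multiplicities $c_i$, define

$$\langle F\rangle_t=\Big(\prod_i\frac{c_i!}{t^{c_i}}\frac{\partial}{\partial X_{c_i}}\Big)F\,\Big|_{X_1=X_2=\cdots=0}.$$

If $y_j^2=tup_j$ for a distribution $p$, then $\langle\prod_j\pi(y_j)\rangle_t=(ue^{-u})^tp(\psi_1^t)$. Hence

$$p(\psi_1^t)=e^t\Big\langle\prod_j\pi(\sqrt{tp_j})\Big\rangle_t,\qquad 
\Big\langle\prod_j\pi(y_j)\Big\rangle_t\le e^{-t}\hat p(\psi_1^t),\tag{1}$$

the latter for every finite collection of $y_j$. For a finite measure $\nu$ on $(0,\infty)$, let

$$\mathcal P[\nu]=\exp\int(\pi(y)-1)\,\nu(dy).$$

This is the expectation of $\prod_j\pi(y_j)$ when the $y_j$ form a Poisson process of intensity $\nu$.

## IV. Preliminaries

Throughout, $C$ denotes positive absolute constants.

### A. Poisson Estimates

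Let $I(x,y)=y^2-x^2-2x^2\log(y/x)$. Then $I\ge(x-y)^2$, and $I\le2(x-y)^2$ when $y\ge x$. For $c\ge1$ we have $\operatorname{Poi}(c;y^2)=\operatorname{Poi}(c;c)e^{-I(\sqrt c,y)}$. Stirling's formula therefore gives, for all $c\ge0$,

$$\operatorname{Poi}(c;y^2)\le\frac{e^{-(\sqrt c-y)^2}}{\sqrt{1+c}},\qquad
\int_0^\infty\operatorname{Poi}(c;u^2)e^{-|u-y|}du\ge\frac{e^{-|\sqrt c-y|}}{C\sqrt{1+c}}.\tag{2}$$

As $c\to\infty$ with $\sqrt c-y$ bounded, it gives

$$\operatorname{Poi}(c;y^2)=(1+o(1))\,g_1(\sqrt c-y)/(2\sqrt c).\tag{3}$$

### B. Domination by a Poisson Process

*Lemma 3:* Let $y_1,\ldots,y_m\in[k,k+1)$, where $k\ge0$. Let $\nu$ have a unit mass at each $y_j$, plus the density $\frac Cm\sum_je^{-|y-y_j|}$ with $C$ large enough. Then

$$\prod_j\pi(y_j)\preceq e^{C\log^2(3m)}\,\mathcal P[\nu].$$

*Proof:* Put $\ell=\log(3m)$ and $h=\max(1,\lfloor k/\sqrt\ell\rfloor)$. For nonnegative multiples $u$ of $h$, let

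$$a_u(y)=h\operatorname{Poi}(u;2y^2),\qquad Y_u=\sum_c\binom uc2^{-u}X_c .$$

The coefficient of $X_c$ in $\tilde\pi(y)=\sum_ua_u(y)Y_u$ is

$$\operatorname{Poi}(c;y^2)\sum_uh\operatorname{Poi}(u-c;y^2).\tag{4}$$

For $y\ge k$, Fourier inversion modulo $h$ shows that the last sum differs from $1$ by at most

$$\sum_{r=1}^{h-1}e^{-y^2(1-\cos(2\pi r/h))}\le2\sum_{r\ge1}e^{-8\ell r^2}\le\frac1{2m}.$$

In particular, $\prod\pi(y_j)\preceq2\prod\tilde\pi(y_j)$.

Treat the $Y_u$ as variables and let $A_u=\sum_ja_u(y_j)$. If $\sum n_u=m$, substituting $Y_u=n_u/A_u$ makes $\prod\tilde\pi(y_j)\le1$, by the arithmetic-geometric mean inequality. So the coefficient of $\prod Y_u^{n_u}$ is at most

$$\prod_u\Big(\frac{A_u}{n_u}\Big)^{n_u}=e^{-m}\prod_u\frac{A_u^{n_u}}{n_u!}\cdot\frac{n_u!\,e^{n_u}}{n_u^{n_u}}.$$

Call $u$ central if $|\sqrt u-\sqrt2k|\le3\sqrt\ell$. At most $C\ell$ values are central. Bound the last fraction by $e\sqrt m$ for these and by $3^{n_u}$ for the rest. This gives

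$$\prod_j\pi(y_j)\preceq e^{C\ell^2-m}\exp\sum_j\Big(\tilde\pi(y_j)+2\sum_{u\text{ not central}}a_u(y_j)Y_u\Big).$$

For noncentral $u$, the triangle inequality in the plane gives $(\sqrt c-y_j)^2+(\sqrt{u-c}-y_j)^2\ge2\ell$. By (2) and $h\le1+y_j$, the noncentral part of (4) is therefore at most $Ce^{-\ell}(1+c)^{-1/2}e^{-(\sqrt c-y_j)^2/2}$. By (2) again, both this part and $\pi(y_j)/(2m)$ are dominated by $\frac Cm\int\pi(y)e^{-|y-y_j|}dy$. Since $\nu$ has mass at most $m+C$, the lemma follows. □

Very small $y_j$ can be merged. Suppose that each $y_j^2\le1/T$ and that $\sum y_j^2\le T$. Comparing coefficients gives $e^{y_j^2}\pi(y_j)\preceq\exp\big(Ty_j^2(e^{1/T}\pi(T^{-1/2})-1)\big)$. Hence

$$\prod_j\pi(y_j)\preceq e\,\mathcal P[\nu],\tag{5}$$

where $\nu$ is a mass of $Te^{1/T}\sum y_j^2\le3T^2$ at the point $T^{-1/2}$.

## V. Block Compression

*Theorem 4:* $\liminf_n\hat R(\mathcal I_\Psi^n)/n^{1/3}\ge\kappa$.

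*Proof:* Let $\hat P(\varphi)$ be the supremum of the coefficient of $\prod X_c^{\varphi_c}$ in finite products $\prod\pi(y_j)$. Then $\hat P(\varphi+\varphi')\ge\hat P(\varphi)\hat P(\varphi')$. A length-$n$ profile has $n!/\prod_c(c!^{\varphi_c}\varphi_c!)$ patterns [4, Lemma 3]. By (1), Shtarkov's sum equals $n!e^nn^{-n}$ times the sum of $\hat P$ over these profiles. Monotonicity in $n$ gives

$$\sum_{\varphi\text{ of length}\le n}\hat P(\varphi)\le(n+1)\,e^{\hat R(\mathcal I_\Psi^n)}.\tag{6}$$

Fix $L$, $M$, and $0<a<A$. Put $K=n^{1/3}$ and

$$F(\beta)=\frac1L\int_a^A\log Z_{L,M}(\beta u^2)\,du .$$

With the range $(0,\infty)$, this integral would be $\alpha_{L,M}\beta^{-1/2}$. At $\beta=(\alpha_{L,M}/2)^{2/3}$ we therefore have $-F'(\beta)<1$.

Fill $[aK,AK]$ with consecutive intervals $[x_j,x_j+L)$. Consider the profiles with $m\le M$ symbols, all having $\sqrt{c_i}$ in a given interval. By (3) and Riemann summation, their total $\hat P$ is at least $(1-o(1))\zeta_m$, uniformly in $j$, where $\zeta_m=\frac1{m!}\int_{[0,L]^m}W$.

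Choose independent $m_j\le M$ with probabilities proportional to $\zeta_me^{-\beta mx_j^2/K^2}$. The sum $\sum m_jx_j^2$ has mean $(-F'(\beta)+o(1))n$ and variance $O(K^5)$. With probability at least $1/2$ it is within $o(n)$ of its mean, and then the combined profiles have length at most $n$. Summing $\prod\zeta_{m_j}$ over these choices shows that the left side of (6) is at least

$$\exp\big(K(F(\beta)-\beta F'(\beta))-o(K)\big).$$

As $a\to0$ and $A\to\infty$, $F-\beta F'$ tends to $3\beta$. Take the supremum over $L$ and $M$. □

*Lemma 5:* $\kappa\ge\frac32(\pi^2/6)^{2/3}$.

*Proof:* Take $y=x$ in the definition of $W$, and decompose permutations into cycles, as in the classical treatment of the ideal Bose gas. This gives

$$\lim_{M\to\infty}\log Z_{L,M}(\mu)\ge\sum_{r\ge1}\frac{e^{-\mu r}}r\int_{[0,L]^r}g_1(x_1-x_2)\cdots g_1(x_r-x_1)\,dx.$$

The integral divided by $L$ tends to $g_r(0)=\sqrt{2/(\pi r)}$. Fatou's lemma yields $\alpha\ge2^{-1/2}\sum_rr^{-2}$. □

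## VI. Sequential Compression

We first encode one *epoch* $t_0<t\le T$, where $t_0=T/\Lambda$ is an integer and $\psi_1^{t_0}$ is known. Multiplicities of order $T^{2/3}$ account for almost all the redundancy. We divide their range into strips and follow a local Shtarkov distribution in each. A learning rule handles the other multiplicities and the few overcrowded strips.

The parameters are, in order of choice, a rational $\beta>0$, a large power $\Lambda$ of $8$, a large integer $A$, a large square $L=D^2$, and a small rational $\theta>0$. Put

$$K=\lceil T^{1/3}\rceil,\quad a=\Lambda^{-1/3},\quad M=L^3,\quad d=2000,\quad \rho(x)=\Lambda\Big(1+\frac K{1+x}\Big).$$

The symbols $O$ and $o$ refer to $T\to\infty$, uniformly over patterns. Constants in $O$ may depend on $\beta,\Lambda,A,L$. They depend on $\theta$ only in operation counts.

### A. The Encoder

*Rules and scores.* At step $t$, let $\tau=T/t\in[1,\Lambda]$. A symbol of multiplicity $c$ in $\psi_1^{t-1}$ has *position* $x=\sqrt z$, where $z=c\tau$. The new symbol has $c=0$. The symbols already seen satisfy $x_i\ge1$ and

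$$\sum_ix_i^2\le T,\qquad\sum_i\rho(x_i)^{-2}\le4K/\Lambda^2.\tag{7}$$

A *rule* assigns a positive rate to each symbol, including the new one. Its *score* is the sum, over the epoch, of the logarithm of the observed symbol's rate minus the total rate. The score *in a region* keeps only the terms belonging to symbols in that region. Normalizing the rates gives an encoder $q$. Since $\log u\le u-1$,

$$\log q(\psi_{t_0+1}^T|\psi_1^{t_0})\ge T-t_0+\text{score}.\tag{8}$$

The *base rule* has rates $b_c=(c+\frac12)/t$ for $c\ge1$, and $b_0=1$.

*Cells.* *Band* $k$ consists of the positions in $[k,k+1)$. Let $N_k$ be the largest power of $2^d$ not exceeding $\rho(k)^{1/100}$. Cut the band's range of $z$ into $N_k$ equal parts, and do the same to each interval $[2^i,2^{i+1}]$ of $\tau$. The resulting rectangles are *cells*. Band $0$ holds only the new symbol and is cut only in $\tau$. The bands $k\le\sqrt T$ contain $o(T)$ cells.

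Map each cell affinely onto the unit square. Let $s_w$ be the polynomial of degree at most $22d$ in each coordinate with coefficient vector $w$, and let $w^\circ$ represent the constant $1$. Write $w_0$ for the constant coefficient and $|w|'$ for the sum of the absolute values of the others. The polytope $\mathcal W_k$ is defined by

$$w_0-|w|'\ge\frac1{N_k},\qquad w_0+|w|'\le N_k^{1/d},\qquad\|w-w^\circ\|_1\le\frac{\rho(k)^2}{k+1}.$$

*The learner.* In a cell of band $k$, the learner uses the rates $b_cs_w^d$, with $w$ fixed during each *period*. A period ends when the observed symbol is in the cell. It also ends when the cell's occupancy, summed over the steps of the period, reaches $T/(k+1)^2$. In band $0$ every step is a period. By (7), the base rates in a period sum to at most $3$, and there are at most $7T$ periods in all.

Initially $w=w^\circ$ and $\Sigma=(k+1)^2\rho(k)^{-4}\,\mathrm{Id}$. At the end of a period, let $\nabla$ be the gradient in $w$ of that period's score in the cell. Add $\nabla\nabla^\top$ to $\Sigma$. Then replace $w$ by the $\Sigma$-norm projection of $w+\eta\Sigma^{-1}\nabla$ onto $\mathcal W_k$, where $\eta=4d^2N_k^3$.

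*Strips.* Fix an *offset*, which is a residue class modulo $L$. The *strips* are the intervals $J=[x_J,x_J+L)\subset[aK,AK]$ with $x_J$ in that class. Put $\mu_J=\beta x_J^2/K^2$, and use on $J$ the coordinate

$$\xi=\frac{z-x_J^2}{2x_J+L}=x-x_J+O(1/K).$$

Choose finitely many smooth nonzero functions $\phi_\ell\ge0$, supported in $[D/4,L-D/4]$, whose sum is at most $1$ and equals $1$ on $[D/3,L-D/3]$. With small enough supports, there are symmetric rational numbers $W_{\ell_1\ldots\ell_m}$, $m\le M$, lying between $W/2$ and $2W$ on the support of $\phi_{\ell_1}\otimes\cdots\otimes\phi_{\ell_m}$. For $m=0$ take $1$.

*Lemma 6:* There are rational polynomials $Q_\ell>0$ on $[0,L]\times[1,\Lambda]$ for which $\chi_\ell=\xi^4(L-\xi)^4Q_\ell(\xi,\tau)$ satisfies

$$\chi_\ell(\cdot,1)\ge\phi_\ell,\qquad
\chi_\ell(\cdot,\Lambda)\le\Big(1+\frac1\Lambda\Big)g_\Lambda*\phi_\ell,\qquad
\sum_\ell\Big|\partial_\tau\chi_\ell-\frac18\partial_\xi^2\chi_\ell\Big|\le L^{-4}.$$

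*Proof:* The function $g_{\tau-1}*\phi_\ell$ solves the heat equation exactly. Multiply it by a smooth cutoff that equals $1$ on $[2,L-2]$ and vanishes outside $[1,L-1]$. For large $L$, the resulting errors sum to at most $e^{-L/(20\Lambda)}$. Also $g_{\Lambda-1}\le\sqrt{\Lambda/(\Lambda-1)}\,g_\Lambda$, so the second inequality holds strictly. Divide by $\xi^4(L-\xi)^4$ and approximate strictly from above, in the $C^2$ norm, by a polynomial. □

Extend $\chi_\ell$ by zero outside $[0,L]$. The extension is three times continuously differentiable.

Work with polynomials in variables $Y_\ell$, discarding all terms of degree above $M$. Let $\mathcal L$ be the linear functional with $\mathcal L(Y_{\ell_1}\cdots Y_{\ell_m})=(\Lambda e^{-\mu_J})^mW_{\ell_1\ldots\ell_m}$. Define

$$E(c,t)=1+\sum_\ell\chi_\ell(\xi,\tau)Y_\ell,\qquad G=\prod_iE(c_i,t),\qquad H=\mathcal L(G).$$

Write $H_J(t)$ for $H$ evaluated at time $t$ with the multiplicities of $\psi_1^t$.

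The *strip rule* multiplies the base rate of a symbol in $J$ by the factor by which observing that symbol would change $H$. With $\bar G=G/\mathcal L(G)$, its rate is

$$b_c\Big(1+\mathcal L\big(\bar G\,E(c,t)^{-1}(E(c+1,t)-E(c,t))\big)\Big).\tag{9}$$

Since $\mathcal L$ is positive on every monomial, $\bar G$ is bounded. So (9) is $b_c(1+O(1/K))$. By the last constraint on $\mathcal W_k$, the learner's rates in a strip also have this form.

*Refreshing.* Let $m_J(t)$ be the occupancy of $J$ at step $t$. The strip is *refreshed* just before step $t$ in any of three cases:

- $t=t_0+1$;
- the symbol observed at step $t-1$ was in $J$;
- $\sum_{t'=t_1}^tm_J(t')>\theta K$, where $t_1$ is the step of the previous refresh.

The *lazy strip rule* is (9) with $\bar G$ frozen at the latest refresh. It evaluates $E(c+1,t)$ by its polynomial formula even beyond the end of $J$.

*The epoch encoder.* Outside the strips, use the learner. In a strip $J$, use a weighted average of the rates of the learner and the lazy strip rule. The weights are reset at each refresh. If this happens before step $t$, each rule gets weight proportional to

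$$\exp\big(\text{its score in }J\text{ before step }t\ -\ \text{its total rate in }J\text{ at step }t\big).\tag{10}$$

Normalize the rates. Finally, let $q$ be the uniform mixture of the $L$ encoders obtained from the $L$ offsets.

### B. Redundancy

Let $\mathcal E$ denote any quantity of the form

$$\big(C\Lambda^{-1/12}+C\Lambda^{28}A^{-2}+C_{\Lambda,A}L^{-1/3}+O(\theta)+o(1)\big)K,$$

where $C_{\Lambda,A}$ depends only on $\Lambda$ and $A$. Choosing the parameters in order makes $\limsup\mathcal E/K$ as small as we wish.

*Theorem 7:* For every pattern $\psi_1^T$,

$$\log q(\psi_{t_0+1}^T|\psi_1^{t_0})\ge\log\frac{\hat p(\psi_1^T)}{\hat p(\psi_1^{t_0})}-\Big(\beta+\frac{\alpha_{L,M}}{\sqrt\beta}\Big)K-\mathcal E.$$

*Proof:* Choose a finitely supported $p$ with $p(\psi_1^T)\ge\hat p(\psi_1^T)/2$. Call the points $y_j=\sqrt{Tp_j}$ *atoms*. Since $\sum y_j^2=T$, at most $\Lambda K$ atoms lie in $[aK,\infty)$. By averaging, there is an offset for which at most $3\Lambda K/D$ of these lie within $D$ of an end of a strip. Fix this offset, at a cost of $\log L$.

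Let $m_k$ be the number of atoms in $[k,k+1)$. This interval is *heavy* if it lies in a strip and $m_k>L^2$. A strip is *bad* if it is within $\sqrt{m_k}$ of a heavy interval $[k,k+1)$, or within $\sqrt K$ of $aK$ or $AK$. The other strips are *good*. The bad strips have total length at most

$$5\sum_{\text{heavy}}\sqrt{m_k}+o(K)\le5\Lambda K/L+o(K).\tag{11}$$

Divide the atoms into three classes.

- *Margin* atoms lie in a nonheavy interval of a strip, within $D$ of one of the strip's ends.
- *Core* atoms are the other atoms in good strips. Each strip has at most $M$ of them.
- All remaining atoms are *pooled*.

Apply (5) to the pooled atoms below $T^{-1/2}$. Apply Lemma 3 to the other pooled atoms, one unit interval at a time. Let $\nu_0$ be the sum of the resulting measures. Its mass is at most $CT^2$, and $\int y^2d\nu_0\le CT$. Put $\nu=\nu_0+\nu_1$, where $\nu_1$ has density

$$u\mapsto\int\rho(y)^{-7}e^{-|u-y|/\Lambda}\,\nu_0(dy),\qquad u>0.$$

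Separating $y\le1$ from $y>1$ shows that $\nu_1$ has mass at most $CK/\Lambda^6$ and that $\int y^2d\nu\le CT$. With $\lambda=y^2/T$, define

$$f_c(t)=\int_0^\infty\lambda^ce^{-\lambda t}\Big(\frac{dy}\Lambda+\nu(dy)\Big),\qquad
U_t=\sum_i\log f_{c_i}(t)-\int(1-e^{-\lambda t})\,d\nu,$$

where the $c_i$ are the multiplicities in $\psi_1^t$. Let $\bar U_t=U_t+\sum_{J\text{ good}}\log H_J(t)$.

We now use the lemmas of Section VI-D. Lemma 11 gives a rule $r^*$ with score at least $U_T-U_{t_0}-\mathcal E$. By Lemma 12, $r^*$ is the base rule in the good strips, and the learner loses at most $\mathcal E$ against it elsewhere. By Lemma 13, using the strip rule in the good strips raises the bound to $\bar U_T-\bar U_{t_0}-\mathcal E$. By Lemma 14, the encoder's score obeys the same bound. Lemmas 15 and 16 give

$$\log\hat p(\psi_1^T)\le T+\bar U_T+\beta K+\mathcal E,\tag{12}$$

$$t_0+\bar U_{t_0}\le\log\hat p(\psi_1^{t_0})+\alpha_{L,M}\beta^{-1/2}K+\mathcal E.\tag{13}$$

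Combining these with (8) proves the theorem. □

### C. Complexity

*Theorem 8:* An epoch can be encoded with $O(T)$ operations.

*Proof:* It suffices to treat one offset. Within a cell, every rate is a polynomial of bounded degree in $(c,\tau)$. For (9), this holds because $E^{-1}=\sum_{j\le M}(1-E)^j$. The coefficients change only at the end of a period or at a refresh, and each strip has a bounded number of cells.

Maintain the multiplicities, the numbers $\varphi_c$, and boundedly many power sums $\sum c_i^j$ for each cell. The total rate is then a polynomial in $\tau$, which can be corrected in constant time whenever one cell changes. Each normalized probability therefore takes constant time.

Also maintain the running sums $\sum_t\tau^j$. Gradients and accumulated rates can then be brought up to date in constant time whenever a cell is accessed. A projection onto $\mathcal W_k$ takes constant time, by solving a linear system for each face. At a refresh, $G=\exp\sum_i\log E(c_i,t)$ is obtained from the power sums, since both series terminate.

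A table of integer square roots locates the cell of $(c,t)$ in constant time. Symbols of equal multiplicity change cells together as $t$ grows. For each present multiplicity, one division per cell boundary gives the time of its next move. The next period end or refresh, assuming unchanged occupancy, is found likewise. Store these appointments in an array of doubly linked lists indexed by time, and revise them when an occupancy changes.

It remains to count the updates. There are at most $7T$ periods. There are $O(T/\theta)$ refreshes, since the strips hold $O(K)$ symbols at every step. A multiplicity $c$ that is present for $u$ consecutive steps changes cell $O(1+uN_0\sqrt c/T)$ times, and there are $O(T)$ maximal runs of this kind. At most $\sqrt{2T}$ multiplicities are present at once, and their sum is at most $T$, so their square roots sum to $O(T^{3/4})$. The number of moves is thus $O(T+N_0T^{3/4})=O(T)$. Initialization also takes $O(T)$ operations.

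Exponentials need not be exact. Computing each $e^{-\mu_J}$ to relative error $1/T$ takes $O(\log T)$ operations and changes $H_J$ by a factor $1+o(1)$. A refresh multiplies the ratio of the weights (10) by at most one ratio of rates and by $e^u$, where $u=O(1/K)$. A Taylor polynomial of degree five gives cumulative relative error $O(K^{-3})$, which is less than the error allowed in Lemma 14. □

*Proof of Theorem 1:* For each integer $u\in[\Lambda,\Lambda^2]$, concatenate the epoch encoders with horizons $T=u\Lambda^i$. Use uniform conditional probabilities until $T$ is large enough for all rates to be positive. The bounds of Theorem 7 telescope, so the redundancy at such a horizon is at most

$$\frac{(\beta+\alpha_{L,M}\beta^{-1/2})K+\mathcal E}{1-\Lambda^{-1/3}}.$$

Mix these finitely many encoders uniformly. Every $n\ge\Lambda$ has a horizon in $[n,(1+1/\Lambda)n]$, and redundancy is nondecreasing in the length. By Theorem 8, the first $n$ steps take $O(n)$ operations.

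Each $\alpha_{L,M}$ is finite. Hence $\hat R(\mathcal I_\Psi^n)=O(n^{1/3})$, and Theorem 4 gives $\kappa<\infty$. Now take $\beta$ near $(\alpha/2)^{2/3}$, where $\beta+\alpha\beta^{-1/2}=\kappa$. For any $\epsilon'>0$, suitable parameters give redundancy at most $(\kappa+\epsilon')n^{1/3}$ for large $n$. Theorem 4 and Lemma 5 complete the proof. □

*Proof of Corollary 2:* The encoder is one program with a finite rational table, consisting of the parameters, the positive numbers $W_{\ell_1\ldots\ell_m}$, and the positive polynomials $Q_\ell$. Any such table defines a linear-time encoder with positive probabilities, because the threshold for positivity in (9) is computable from the table. Enumerate these encoders as $q_1,q_2,\ldots$.

Once $2^j\le\omega(t)$, allow $q_j$ a total of $2^{-j}t\,\omega(t)$ operations through step $t$. Call it awake if this suffices to bring it up to date and evaluate any next symbol. Each $q_j$ is awake from some step on, whatever the pattern.

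Combine the encoders as in [16]. Start with weights $2^{-j}$. Predict by the weighted average $q$ of the awake encoders, or uniformly if there are none. Then multiply each awake weight by $q_j/q$ at the observed symbol. The total weight stays $1$, so the redundancy exceeds that of $q_j$ by at most a constant depending on $j$. Every $q_\epsilon$ is on the list, and the corollary follows. □

### D. Technical Lemmas

We keep the notation from the proof of Theorem 7.

*Lemma 9:* Fix a vector $w^*\in\mathcal W_k$ for each cell of band $k$. Let $\iota_k=0$ if all of them equal $w^\circ$, and $\iota_k=1$ otherwise. If the band has $n_k$ periods, the score of the rates $b_cs_{w^*}^d$ in the band exceeds the learner's by at most

$$C\rho(k)^{1/10}\Big(\iota_k+\log\Big(1+\frac{\rho(k)^5n_k}{(k+1)^2}\Big)\Big).$$

*Proof:* Consider one period of one cell. Write $N=N_k$, $\Delta=w^*-w$, and $u=s_{w^*}/s_w\le N^2$. We have

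$$\log u\le u-1-\frac{(u-1)^2}{2N^2},\qquad u^d\ge1+d(u-1)+(u-1)^2.$$

Let $Q$ be the sum of $b_cs_w^d(u-1)^2$ over the period's steps and symbols, plus $(u-1)^2$ at the observed symbol if it is in the cell. The score difference is at most $\nabla\cdot\Delta-Q/(2N^2)$. The learner's rates sum to at most $3N$, so the Cauchy–Schwarz inequality gives $(\nabla\cdot\Delta)^2\le4d^2NQ$. The difference is therefore at most $\nabla\cdot\Delta-(\nabla\cdot\Delta)^2/(2\eta)$.

Now argue as in [14], marking updated quantities by primes. Projection does not increase the distance to $w^*$, so the last expression is at most

$$\frac{\|\Delta\|_\Sigma^2-\|\Delta'\|_{\Sigma'}^2}{2\eta}+\frac\eta2\nabla^\top\Sigma'^{-1}\nabla.$$

The first terms telescope to at most $\iota_k$. For the second, use $\nabla^\top\Sigma'^{-1}\nabla\le\log(\det\Sigma'/\det\Sigma)$ and $\|\nabla\|\le CN$. They sum to at most $CN^3\log(1+\rho(k)^5n_k/(k+1)^2)$. The band has at most $N^2\log_2\Lambda$ cells, and $N^5\log\Lambda\le C\rho(k)^{1/10}$. □

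The Lebesgue part of $f_c$ is $f_c^0(t)=\frac{\sqrt T}{2\Lambda}\Gamma(c+\frac12)t^{-c-1/2}$. For real $c=x^2/\tau$ with $x\ge1$, we have $f_c=f_c^0(1+V)$, where

$$V=\Lambda\int\gamma(x,y)\,\nu(dy),\qquad
\gamma(x,y)=\frac{\lambda^ce^{-\lambda t}}{\Lambda f_c^0(t)}=\frac2{\sqrt\tau}\cdot\frac{c^ce^{-c}}{\Gamma(c+\frac12)}\,e^{-I(x,y)/\tau}.$$

The kernel $\gamma$ is a probability density in $y$, and the factor $c^ce^{-c}/\Gamma(c+\frac12)$ lies between $1/C$ and $C$. As $x\to\infty$ with $x-y$ bounded,

$$\gamma(x,y)=(1+o(1))\,g_\tau(x-y).\tag{14}$$

Regard $v=\log(1+V)$ as a function of $(z,\tau)$. Write $\Delta v=v(z+\tau,\tau)-v(z,\tau)$, and similarly for other functions. Then $f_{c+1}/f_c=b_ce^{\Delta v}$.

*Lemma 10:* For $x\ge1$ and $1\le i+j\le d$,

$$V\le C\Lambda\int e^{-|x-y|/\Lambda}\,\nu_0(dy),\tag{15}$$

$$|z^{i/2}\tau^j\partial_z^i\partial_\tau^jv|\le C\min(1,V)\log^{i+j}\rho(x),\tag{16}$$

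$$|e^{\Delta v}-1|\le C\Lambda x^{-1}\log\rho(x).\tag{17}$$

*Proof:* For $0\le j\le d$, we have $(1+I/\tau)^j\gamma\le C\tau^{-1/2}e^{-I/(2\tau)}$. It follows that the integral of $(1+I(x,u)/\tau)^j\gamma(x,u)$ against $e^{-|u-y|/\Lambda}du$ is within a factor $C$ of $e^{-|x-y|/\Lambda}$. The lower bound uses Jensen's inequality. This and $\gamma\le Ce^{-|x-y|/\Lambda}$ give (15).

We claim that

$$\int(1+I/\tau)^j\gamma\,d\nu\le C\log^j\rho(x)\int\gamma\,d\nu.\tag{18}$$

The preceding estimate handles $\nu_1$. The part of $\nu_0$ where $I/\tau\le60\log\rho(x)$ is immediate. On the rest, the integrand is at most

$$C\rho(x)^{-15}e^{-(x-y)^2/(4\Lambda)}\le C\rho(y)^{-7}e^{-|x-y|/\Lambda},$$

because $\rho(y)\le(1+|x-y|)\rho(x)$ and $\Lambda\le\rho(x)$. The $\nu_0$-integral of the right side is at most $C\int\gamma\,d\nu_1$. This proves (18).

Next, $\partial_xI=-4x\log(y/x)$ and $|x\log(y/x)|\le I/(2x)+|x-y|$. Together with Stirling's series, these show that each derivative of $\log\gamma$ of order $1$ to $d$ in $(x,\log\tau)$ is at most $C(1+I/\tau)$ in absolute value. By (18), the derivatives of $V$ of order $j$ are bounded by $CV\log^j\rho(x)$. The chain rule gives (16).

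Finally, increasing $c$ by one multiplies $\gamma$ by $\lambda t/(c+\frac12)$. This factor differs from $1$ by at most $|y^2/x^2-1|+1/(2c)\le C\Lambda(1+I/\tau)/x$. So (18) gives (17). □

Call band $k$ *quiet* if $k>\sqrt K$ and $V\le\rho(x)^{-20}$ for all $|x-k|\le2$ and all $\tau$.

*Lemma 11:* There are vectors $w^*\in\mathcal W_k$, one per cell and equal to $w^\circ$ in quiet bands, such that the rule $r^*=b_cs_{w^*}^d$ has score at least $U_T-U_{t_0}-\mathcal E$.

*Proof:* Start with the rates $r_c=f_{c+1}/f_c$ for $c\ge1$, and $r_0=f_1$. They decrease in $t$, because $r_c=-\frac d{dt}\log f_c$ and $f_c$ is log-convex. Hence the score of step $t$ is at least $U_t-U_{t-1}-f_1^0(t)$. The total score is at least $U_T-U_{t_0}-O(1)$. We modify this rule twice.

*Step 1: A piecewise polynomial potential.* Take the polynomial of degree $2d+1$ that rises from $0$ to $1$ on $[0,1]$ with $d$ vanishing derivatives at both ends. On any one-dimensional grid, it produces hat functions that sum to $1$. Multiply each hat of the $z$-grid by the hats of the coarsest $\tau$-grid among the one or two bands it meets. Adjacent $N_k$ are powers of two with bounded ratio. We thus get a $C^d$ partition of unity that is polynomial on every cell.

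Multiply each member by the Taylor polynomial of $v$ of degree $d-1$ at its node. If $V\le\rho(x)^{-20}$ throughout its support, multiply it by zero instead. Let $\tilde v$ be the sum, and let $\delta=\tilde v-v$. By (16) and the product rule, in band $k$,

$$|z^{i/2}\tau^j\partial_z^i\partial_\tau^j\delta|\le CN_k^{i+j-d}\log^d\rho,\qquad i+j\le d,\tag{19}$$

where $\rho=\rho(x)$. For $i+j\le2$ and large $\Lambda$, this is at most $\rho^{-9}$. Also, $\tilde v=0$ in quiet bands.

For $c\ge1$, replace $r_c$ by $\tilde r_c=r_ce^{\Delta\delta}=b_ce^{\Delta\tilde v}$. Write $\delta[c,t]=\delta(c\tau,\tau)$. The change in score equals the increment of $\sum_i\delta[c_i,t]$ over the epoch, minus

$$\sum_t\sum_i\Big(\delta[c_i,t]-\delta[c_i,t-1]+r_{c_i}(e^{\Delta\delta}-1)\Big),\tag{20}$$

minus a term $\delta[1,t]=O(K^{-9})$ for each new symbol observed. In (20), the multiplicities are those before step $t$. Taylor's formula, (17), and (19) give

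$$\Big|\delta[c,t]-\delta[c,t-1]+\frac zt\partial_z\delta\Big|+\Big|r_c(e^{\Delta\delta}-1)-\frac zt\partial_z\delta\Big|\le\frac{C\Lambda\log\rho}{t\rho^9}.$$

The first-order terms cancel, so each summand of (20) is at most $C\rho^{-6}/T$ in absolute value. By (7), the score changes by at most $CK/\Lambda^2+o(K)$, whatever the order of the symbols.

*Step 2: Polynomial rates.* The total rate at each step is $O(\log T)$, by (17). It therefore suffices to approximate every rate within a factor $1+O(K^{-3})$.

For $k>\sqrt K$, take

$$h=\sum_{i=1}^7\frac{\tau^i\partial_z^i\tilde v}{i!},\qquad s_{w^*}=\sum_{i=0}^7\frac{(h/d)^i}{i!}.$$

On each cell this has degree at most $22d$ in each variable, and it equals $1$ in quiet bands. By (16) and (19), $h=\Delta\tilde v+O(K^{-3})$ and $|h|\le C\Lambda k^{-1}\log\rho$. This gives the required accuracy. By equivalence of norms on polynomials of bounded degree, $\|w^*-w^\circ\|_1\le C\Lambda k^{-1}\log\rho$. Hence $w^*\in\mathcal W_k$ for large $\Lambda$ and $T$.

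For $k\le\sqrt K$, we have $N_k\ge T^{1/600}/C$, and $\Delta\delta=O(K^{-4})$ when $k\ge1$. Let $h=e^{\Delta v/d}$, or $h=f_1^{1/d}$ in band $0$. By (16), its derivatives of order $j\le d$ in the cell's coordinates are $O(h(\log T/N_k)^j)$. Let $s_{w^*}$ be its Taylor polynomial of degree $d-1$ at the origin of the cell. The relative error is $O(K^{-3})$, and $|w^*|'=o(w_0^*)$.

Moreover, $T^{-3}\le h^d\le O(\log T)$. This follows from (15) and (17), and in band $0$ from $f_1\ge f_1^0$ and $\int y^2d\nu\le CT$. Since $3/d<1/600$, again $w^*\in\mathcal W_k$. □

*Lemma 12:* Every band in a good strip is quiet. Outside the good strips, the learner's score is at least that of $r^*$ minus $\mathcal E$.

*Proof:* Apply (15) within distance $2$ of a good strip. Atoms outside all strips contribute $o(1)$. The other pooled atoms are at distance at least $D$ from the strip, and a unit interval at distance $u$ holds at most $(u+1)^4$ of them. Thus

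$$V\le C\Lambda\sum_{u\ge D-1}(u+1)^4e^{-u/\Lambda}+o(1).$$

Here $\rho\le2\Lambda^{4/3}$, so the first claim holds for large $L$.

For the second claim, use $\log(1+u)\le\log(2\rho^8)+u/\rho^8$ in Lemma 9. Band $k$ then costs at most

$$C\rho(k)^{1/8}+Cn_k/(\Lambda K)^2.$$

The second terms sum to at most $CK/\Lambda^2$. The first terms sum to at most $C\Lambda^{-1/6}K$ over $k\le aK$. By (11), they sum to at most $C\Lambda^2K/L+o(K)$ over the bands in $[aK,AK]$ outside the good strips.

For $k\ge AK$, Lemma 9 gives the bound $C\Lambda^6(\iota_k+n_k/k^2)$. If such a band is not quiet, then $\int e^{-|k-y|/\Lambda}d\nu_0\ge\Lambda^{-21}/C$, by (15). These integrals sum over $k\ge AK$ to at most

$$C\Lambda\,\nu_0([AK/2,\infty))+o(1)\le C\Lambda K/A^2.$$

So these bands cost at most $C\Lambda^{28}K/A^2$ in all. □

*Lemma 13:* In any set of strips, the score of the strip rule exceeds that of the base rule by at least $\sum_J\log(H_J(T)/H_J(t_0))-\mathcal E$.

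*Proof:* Fix a strip and a step $t$. Let $m$ be the number of symbols within distance $1$ of the strip. View $H$ as a polynomial in the values $\chi_{i\ell}=\chi_\ell(\xi_i,\tau)$. It has positive coefficients and degree at most $M$, and it is affine in the values belonging to each symbol.

Expanding a permanent along a row gives $W(x_1,\ldots,x_{j+1})\le(j+1)W(x_1,\ldots,x_j)$. Hence the first partial derivatives satisfy $H_{i\ell}\le4M\Lambda H$, and the second ones are $O(H)$. The degree bound gives

$$\sum\chi_{i\ell}H_{i\ell}\le MH,\qquad\sum\chi_{i\ell}\chi_{i'\ell'}H_{i\ell,i'\ell'}\le M^2H.$$

Let time vary continuously from $t-1$ to $t$, with the multiplicities fixed. The form of $\chi_\ell$ gives $\dot\chi_{i\ell}=O(K^{-2}\sqrt{\chi_{i\ell}})$ and $\ddot\chi_{i\ell}=O(K^{-4})$. By the Cauchy–Schwarz inequality, $\dot H/H=O(\sqrt mK^{-2})$ and $\ddot H/H=O(mK^{-4})$. So the second derivative of $\log H$ is $O(mK^{-4})$.

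Observing a symbol outside $J$ changes $H$ by a factor $1+O(K^{-4})$, and not at all unless it is one of the $m$ nearby symbols. Consequently, the excess score at step $t$ is

$$\log\frac{H_J(t)}{H_J(t-1)}-\sum_{i,\ell}\frac{H_{i\ell}}H\big(\dot\chi_{i\ell}+b_{c_i}\Delta\chi_{i\ell}\big)+O(mK^{-4}).$$

Since $(2x_J+L)^2=4z(1+O(1/K))$, Taylor's formula gives

$$\dot\chi_{i\ell}+b_{c_i}\Delta\chi_{i\ell}=\frac\tau t\Big(\frac18\partial_\xi^2\chi_\ell-\partial_\tau\chi_\ell\Big)+O(K^{-4}).$$

At each step, the numbers $m$ sum over the strips to at most $C\Lambda K$. By Lemma 6, the total error is at most $C\Lambda^4K/L+O(1)$. □

*Lemma 14:* Fix any set of strips. Consider the rule that follows the strip rule there and the learner elsewhere. The encoder's score is at least the score of this rule minus $\mathcal E$.

*Proof:* Between refreshes, no symbol is observed while in $J$. From one step to the next, each factor of $G$ changes by $1+O(K^{-2})$. This includes symbols that enter or leave, since $\chi_\ell$ vanishes to fourth order at the ends. There are at most $2\theta K$ such changes before the next refresh, so $\bar G$ changes by $O(\theta/K)$. The lazy and exact strip rates therefore agree within a factor $1+O(\theta K^{-2})$. The total rate in all strips is $O(1)$ per step, so the scores differ by $O(\theta K)$.

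Suppose next that the weights (10) were reset at every step. Let $\mathcal Z_t$ be the sum, over the two rules, of the exponential of the score in $J$ through step $t$. Let $\mathcal Z_t^-$ be the sum of the two quantities (10). Then $\mathcal Z_t/\mathcal Z_t^-$ is the averaged rate of the observed symbol if it is in $J$, and is $1$ otherwise. By Jensen's inequality, $\log(\mathcal Z_{t-1}/\mathcal Z_t^-)$ is at least the averaged total rate. Hence the averaged rule scores at least $\log(\mathcal Z_T/2)$. It loses at most $\log2$ against either rule in each of at most $AK/L$ strips.

Between refreshes, the logarithm of the ratio of the weights (10) changes by $O(K^{-2})\sum_t m_J(t)=O(\theta/K)$. The two rates agree within a factor $1+O(1/K)$. Freezing the weights thus changes their average by a factor $1+O(\theta K^{-2})$, at a further total cost of $O(\theta K)$. □

For the last two lemmas, let $B_t$ be $\Lambda^{-1}\int_0^\infty\pi(y/\sqrt\tau)\,dy$ with its constant term removed. Put

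$$F_t=\exp\Big(B_t+\int\big(\pi(y/\sqrt\tau)-1\big)\,\nu(dy)\Big).$$

Then $\langle F_t\rangle_t=e^{U_t}$. For $c\ge1$, the coefficient of $X_c$ in $\pi(y/\sqrt\tau)$ is $\Lambda\gamma$ times that in $B_t$, and $\Lambda\gamma/(1+V)$ times that in $\log F_t$.

*Lemma 15:* Inequality (12) holds.

*Proof:* We bound the factors $\pi(y_j)$ in (1) class by class.

By (11), for large $A$ and $L$ the pooled atoms occupy at most $2aK$ unit intervals. Over those with $k\ge1$, Hölder's inequality gives

$$\sum\log^2(3m_k)\le C\sum m_k^{1/4}\le C\Big(\sum k^2m_k\Big)^{1/4}\Big(\sum k^{-2/3}\Big)^{3/4}\le C\Lambda^{-1/12}K.$$

For $k=0$, Lemma 3 is applied to at most $T^2$ atoms and costs $O(\log^2T)$. Thus the product over the pooled atoms is dominated by $e^{\mathcal E}\mathcal P[\nu_0]$. Since $\nu_1$ has mass at most $\mathcal E$, it is also dominated by $e^{\mathcal E}\mathcal P[\nu]$.

For a margin atom, use $\pi(y)\preceq M\exp((\pi(y)-e^{-y^2})/M)$. The factors $M$ multiply to at most $e^{\mathcal E}$, by the choice of offset.

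For a core atom, write $\pi(y)=e^{-y^2}+\pi'+\pi''$, where $\pi'$ contains the terms with $|\sqrt c-y|\le D/2$. For large $T$,

$$\pi(y)\preceq(1/M+\pi')\exp(M\pi'').$$

Each unit interval has at most $L^2$ margin and core atoms. So the exponents in these two bounds sum to at most

$$C\Lambda L^2\big(1/M+Me^{-L/8}\big)B_T\preceq B_T.$$

We conclude that

$$e^{-T}\hat p(\psi_1^T)\le e^{\mathcal E}\Big\langle F_T\prod_{\text{core}}(1/M+\pi')\Big\rangle_T.$$

Apply the product rule. It gives $e^{U_T}$ times one factor for each good strip. In a strip with $n_J$ core atoms, this factor sums over matchings between a set $S$ of symbols and equally many core atoms. The symbols of $S$ have $\xi_i\in[D/3,L-D/3]$.

For a fixed set of atoms, (14) bounds the sum over matchings by $(1+o(1))\Lambda^{|S|}W(\xi_S)$. The choice of that set and the unused atoms together contribute $\binom{n_J}{|S|}M^{|S|-n_J}\le1$. By the first inequality of Lemma 6, the strip's factor is at most $3e^{\mu_Jn_J}H_J(T)$. Finally, $\sum_J\mu_Jn_J\le\beta T/K^2\le\beta K$. □

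*Lemma 16:* Inequality (13) holds.

*Proof:* Here $t=t_0$ and $\tau=\Lambda$. For a good strip, define

$$\Pi_J=2\sum_{m\le M}\frac{e^{-\mu_Jm}}{m!}\int_{J^m}W(y)\prod_{j=1}^m\pi(y_j/\sqrt\Lambda)\,dy.$$

This is a mixture of products of the forms $\pi$, with total weight $2Z_{L,M}(\mu_J)$. In good strips, $V\le\Lambda^{-20}$. By Lemma 6 and (14), every symbol in $J$ satisfies

$$\chi_\ell(\xi_i,\Lambda)\le\Big(1+\frac2\Lambda\Big)\int\frac{\gamma(x_i,y)}{1+V}\,\phi_\ell(y-x_J)\,dy.$$

The strips hold at most $K/a^2$ symbols, so the factors $1+2/\Lambda$ multiply to at most $\exp(2\Lambda^{-1/3}K)$. Expand $\prod H_J(t_0)$ and compare it, term by term, with the terms of the product rule in which every factor $\pi$ is differentiated. This gives

$$e^{\bar U_{t_0}}\le e^{\mathcal E}\Big\langle F_{t_0}\prod_{J\text{ good}}\Pi_J\Big\rangle_{t_0}.\tag{21}$$

Only the variables $X_{c_i}$ matter in (21), so we can replace the measure $dy/\Lambda$ in $B_{t_0}$ by a finite one. Let $\nu'$ have density $1/\Lambda$ on $(0,2K]$ and, at each $x_i$, a mass

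$$\frac1{\Lambda\gamma(x_i,x_i)}\int_{2K}^\infty\gamma(x_i,y)\,dy\le C\Lambda^{-1/2}.$$

This replacement decreases none of the relevant coefficients. At most $K$ symbols have $x_i>K$, and the masses at the others sum to $o(1)$. So $\nu'$ has mass at most $C\Lambda^{-1/2}K$.

Hence $F_{t_0}$ in (21) may be replaced by $e^{\mathcal E}\exp\int(\pi(y/\sqrt\Lambda)-1)\,d(\nu+\nu')$. Apart from the factor $e^{\mathcal E}$, this is a probability mixture of finite products of the forms $\pi$. By (1),

$$e^{\bar U_{t_0}}\le e^{\mathcal E-t_0}\,\hat p(\psi_1^{t_0})\prod_{J\text{ good}}2Z_{L,M}(\mu_J).$$

Since $\log Z_{L,M}$ is nonnegative and decreasing,

$$\sum_J\log Z_{L,M}(\mu_J)\le\frac1L\int_0^\infty\log Z_{L,M}(\beta x^2/K^2)\,dx=\alpha_{L,M}\beta^{-1/2}K.\qquad\square$$
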